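# When Do Markets Favor Bayesians over Maximum Likelihood? A Geometric Answer for Finite-State I.I.D. Economies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider dynamically complete markets, a common discount factor, and finitely many i.i.d. states whose probabilities lie in an arbitrary σ-compact set of strictly positive vectors. It is shown that the geometry of this set determines a measure λ, carried by rectifiable sets, with two properties. A Maximum Likelihood agent survives against any rivals at λ-almost every parameter. A Bayesian drives him out at almost every parameter in the part of the prior that is singular to λ. One Bayesian can drive him out at every parameter if and only if the parameter space is λ-null. This happens on the Cantor set. It also happens in a generic continuously differentiable one-parameter model with four states, although Maximum Likelihood is asymptotically efficient there.

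## 1. Introduction

In complete markets, wealth flows to the agents who assign the highest likelihood to the data. Sandroni (2001) used this fact to compare the two standard ways of forecasting. He showed that a Maximum Likelihood agent survives, for almost every bias, when a coin may have any bias. If the bias is known to be rational, a Bayesian drives him out. Sandroni conjectured that Maximum Likelihood survives under regularity conditions like those that make it efficient, and fails in some non-regular models. This leaves open where the dividing line lies.

I locate that line for all models with finitely many i.i.d. states and strictly positive probabilities. No smoothness is assumed of the parameter space or of the priors. The Maximum Likelihood agent maximizes over the closure of the parameter space, starting from an initial sample in which every state has occurred.

View the Maximum Likelihood estimate as a function of the empirical frequencies. Magnify this function around a parameter by the factors 2, 4, 8, and so on, and record each time its distance from the affine maps. Call the parameter *regular* if the squares of these distances have a finite sum. Every regular parameter has an integer dimension $k$. The regular parameters of dimension $k$ form a rectifiable set, that is, they lie on countably many Lipschitz $k$-dimensional surfaces. Put $k$-dimensional area on this set and add over $k$. I call the resulting measure $\lambda$ the *implicit prior* of Maximum Likelihood.

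The main result is that $\lambda$ decides the contest with every Bayesian. The Maximum Likelihood agent survives, whoever his rivals are, at $\lambda$-almost every parameter. He is driven out by a Bayesian at almost every parameter in the part of the prior that is singular to $\lambda$. The two cases exhaust the prior.

The implicit prior may give no mass to the parameter space. For σ-compact spaces, this is necessary and sufficient for a single Bayesian to drive out Maximum Likelihood at *every* parameter. With a coin whose bias lies in a compact subset of $(0,1)$, the condition is that the set has length zero and no isolated points.

Efficiency is not the dividing line. On a manifold with Hölder continuous tangent planes, Maximum Likelihood survives at almost every parameter, as conjectured. On a generic continuously differentiable curve of distributions over four states, it attains the Cramér–Rao bound at every interior parameter and is nevertheless driven out at all of them.

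Survival against all rivals at almost every parameter is the prequential efficiency of Dawid (1984), which Skouras and Dawid (1999) study for plug-in forecasts. For smooth families, the likelihood of these forecasts is well understood (see Grünwald and de Rooij (2005) and their references). Blume and Easley (2006) and Easley, Kolumbus and Tardos (2025) analyze market selection among learners when priors have densities or finite support. I know of no earlier necessary and sufficient condition for an arbitrary parameter space. The link between square-summable flatness and rectifiability comes from Jones (1990), David and Toro (2012) and Azzam and Tolsa (2015). What is new here is that survival forces this flatness.

Sections 2 and 3 describe the economy and recall two known lemmas. Section 4 constructs the implicit prior. The main results are in section 5. Section 6 computes examples, and section 7 separates efficiency from survival. Sections 8 and 9 contain open questions and the conclusion. Proofs are in the appendix.

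## 2. The Uncertainty

The states of nature are $T=\{1,\dots,L\}$, with $d\equiv L-1\geq1$. Let $\Delta$ be the set of probability vectors on $T$, and $\Delta^\circ$ the strictly positive ones. Let $H=\{x\in\mathbb R^L:\sum_a x_a=0\}$.

An *empirical model* is a probability measure $Q$ on the space of paths $T^\infty$. I write $dQ_t(s)$ for the probability of the first $t$ states of the path $s$. Under $P^\theta$, $\theta\in\Delta^\circ$, states are independent with distribution $\theta$.

The parameter space is a nonempty Borel set $\Theta\subset\Delta^\circ$. Let $K$ be its closure in $\Delta$, and let $K^\circ=K\cap\Delta^\circ$.

A *prior* $\nu$ is a Borel probability measure on $\Delta^\circ$. It defines the *Bayesian model* $P^\nu=\int P^\theta\,\nu(d\theta)$. The Bayesian forecast $b_t$ at period $t$ is the posterior mean. By Doob's consistency theorem, $b_t\to\theta$, $P^\theta$-a.s., for $\nu$-almost every $\theta$.

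For $f\in\Delta^\circ$, let
$$m(f)\in\arg\max_{p\in K}\sum_a f_a\log p_a, \tag{2.1}$$
with ties broken by any fixed Borel rule. Then $m(f)\in K^\circ$. As in Sandroni (2001), a fixed initial sample containing every state precedes trade. Let $f_t$ be the vector of frequencies at period $t$, this sample included. The *Maximum Likelihood model* $P^{ML}$ is the empirical model with forecasts $m_t\equiv m(f_t)$.

### 2.1. The Economy

The economy is that of Sandroni (2001). Finitely many long-lived agents start with positive wealth and trade in dynamically complete markets. Dividends are bounded above and away from zero. Agent $i$ maximizes expected discounted utility under an empirical model $P^i$ that is positive on finite histories. The discount factor is common. Utilities are strictly increasing, strictly concave and continuously differentiable, with infinite marginal utility at zero.

## 3. Basic Concepts

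**Definition 1.** An agent is *driven out of the market* on a path if his wealth tends to zero on it. Otherwise he *survives*.

**Lemma 1.** *In every equilibrium, agent $i$ is driven out on $s$ if $dP^i_t(s)/dP^j_t(s)\to0$ for some agent $j$. He survives on $s$ if this ratio is bounded away from zero for every $j$.*

Proof: See Sandroni (2000), lemma 2, restated as lemma 1 in Sandroni (2001). ■

I say that $Q$ *drives out Maximum Likelihood at* $\theta$ if $dP^{ML}_t/dQ_t\to0$, $P^\theta$-a.s.

**Lemma 2.** *Let $P$ and $Q$ have strictly positive forecasts $p_t$ and $q_t$. Then $dQ_t/dP_t$ converges, $P$-a.s., to the density of the part of $Q$ that is absolutely continuous with respect to $P$. Outside a $P$-null set, the limit is positive if and only if*
$$\sum_t\sum_a\left(\sqrt{p_{t,a}}-\sqrt{q_{t,a}}\right)^2<\infty .$$

Proof: See Kabanov, Liptser and Shiryaev (1977). ■

So, $P^\nu$-a.s., the ratio $dP^{ML}_t/dP^\nu_t$ has a positive limit exactly when
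$$\sum_t|m_t-b_t|^2<\infty. \tag{3.1}$$
The task is to find the pairs $(K,\nu)$ for which (3.1) holds.

## 4. The Implicit Prior

Let $g$ be a Borel map between Euclidean spaces, defined near $0$, with $|g(z)|\le C|z|$. Put $g_r(z)=g(rz)/r$. Let $\alpha(r)$ be the distance from $g_r$ to the affine maps in $L^2$ of the unit ball.

**Definition 2.** The map $g$ is *summably affine* if $\int_0^{r_0}\alpha(r)^2\,dr/r<\infty$ for small $r_0$. A parameter $\theta\in K^\circ$ is *regular* if the map $z\mapsto m(\theta+z)-\theta$ on $H$ is summably affine.

Since $\alpha(r)\le C\alpha(r')$ for $r\le r'\le2r$, the condition is equivalent to the convergence of $\sum_j\alpha(2^{-j})^2$. It does not depend on the choice of norms.

A *blow-up* of $K$ at $\theta$ is a closed set that is a limit of $(K-\theta)/r_n$ for some $r_n\to0$, in the sense that the distance functions converge. Every such sequence has a convergent subsequence.

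**Proposition 1.** *(a) If $\theta$ is regular, there is an integer $k$ such that every blow-up at $\theta$ is a $k$-dimensional subspace. The set $R_k$ of regular parameters with a given $k$ is Borel, and $R_0$ is the set of isolated points of $K^\circ$.*

*(b) The set $R_k$ is covered by countably many Lipschitz images of bounded subsets of $\mathbb R^k$.*

Proof: See Appendix.

**Definition 3.** Let $\mathcal H^k$ be $k$-dimensional Hausdorff measure, so that $\mathcal H^0$ counts points. The *implicit prior* is
$$\lambda(A)=\sum_{k=0}^{d}\mathcal H^k(A\cap R_k).$$

By proposition 1, $\lambda$ is σ-finite. It may be infinite, and it may be zero.

## 5. Main Results

Any prior on $K^\circ$ splits as $\nu=\nu_a+\nu_s$, where $\nu_a$ is absolutely continuous with respect to $\lambda$ and $\nu_s$ is singular to $\lambda$.

**Proposition 2.** *Let $\nu$ be a prior on $K^\circ$.*

*(a) If $\nu\ll\lambda$, then $P^\nu\ll P^{ML}$. Hence, for every empirical model $Q$ and $\lambda$-almost every $\theta$,*
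$$\lim_{t\to\infty}\frac{dQ_t}{dP^{ML}_t}<\infty\qquad P^\theta\text{-a.s.}$$

*(b) If $\nu\perp\lambda$, then $P^\nu\perp P^{ML}$. Hence, for an arbitrary $\nu$ and $\nu_s$-almost every $\theta$,*
$$\frac{dP^{ML}_t}{dP^\nu_t}\to0\qquad P^\theta\text{-a.s.}$$

Proof: See Appendix.

**Corollary 1.** *In every equilibrium, whatever the other beliefs are, a Maximum Likelihood agent survives $P^\theta$-a.s. for $\lambda$-almost every $\theta$. If some agent is Bayesian with prior $\nu$ on $K^\circ$, the Maximum Likelihood agent is driven out $P^\theta$-a.s. for $\nu_s$-almost every $\theta$.*

The reason survival requires regularity is the following. A Maximum Likelihood forecast depends on the frequencies alone. A Bayesian forecast depends also on the sample size, and this dependence is governed by a heat equation. If (3.1) holds, the Bayesian forecast barely changes with the sample size, and the heat equation then makes the estimator nearly harmonic. A harmonic map becomes more nearly affine when it is magnified. So the deviations from affine maps inherit the summability in (3.1).

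Proposition 2 permits an exceptional null set of parameters. The next result removes it for a suitable prior. It needs neither independence nor finite dimension.

**Proposition 3.** *Let $\{P^\theta\}$ be any family of empirical models indexed by a σ-compact metric space. Assume that the probability of each finite history is positive and continuous in $\theta$. Let $Q$ be an empirical model.*

*(a) There is a prior $\nu$ such that $\sup_t dQ_t/dP^\nu_t<\infty$, $P^\theta$-a.s., for every $\theta$.*

*(b) If $Q$ is singular to every mixture of the family, there is a prior $\nu$ such that $dQ_t/dP^\nu_t\to0$, $P^\theta$-a.s., for every $\theta$.*

Proof: See Appendix.

The proof is a minimax argument in the tradition of Wald's complete class theorem. At a fixed horizon, the counterpart of part (a) is the reverse information projection of Li (1999). Ryabko (2018) shows, for arbitrary families, that some Bayesian matches the expected log likelihood of $Q$ up to $O(\log t)$. Survival needs a bounded loss.

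**Corollary 2.** *Let $\Theta\subset\Delta^\circ$ be σ-compact. The following are equivalent.*

1. *$\lambda(\Theta)=0$.*
2. *For every prior $\nu$ on $\Theta$, $P^\nu$ drives out Maximum Likelihood at $\nu$-almost every $\theta$.*
3. *For some prior $\nu$ on $\Theta$, $P^\nu$ drives out Maximum Likelihood at every $\theta\in\Theta$.*
4. *Some empirical model drives out Maximum Likelihood at every $\theta\in\Theta$.*

Proof: Proposition 2(b) shows that 1 implies 2. By lemma 2, statement 2 says that $P^{ML}$ is singular to every mixture on $\Theta$, so proposition 3(b) gives 3. Clearly 3 implies 4. Proposition 2(a) shows that 4 implies 1. ■

## 6. Smooth and Fractal Parameter Spaces

The set $K$ is *Ahlfors regular of dimension* $s$ if it supports a measure that gives mass comparable to $r^s$ to every ball of radius $r\le1$ centered in $K$.

**Proposition 4.** *(a) Lebesgue-almost every point of $K^\circ$ belongs to $R_d$.*

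*(b) If $K$ coincides near $\theta\in K^\circ$ with a $k$-dimensional $C^{1,\varepsilon}$ submanifold, $\varepsilon>0$, then $\theta\in R_k$.*

*(c) If $K$ is Ahlfors regular of non-integer dimension, then $\lambda=0$.*

Proof: See Appendix.

Part (b) and corollary 1 confirm the survival conjecture for smooth finite-state i.i.d. models. Part (c) and corollary 2 show that one Bayesian drives out Maximum Likelihood at every point of a middle-thirds Cantor set, a Koch curve or a Sierpiński gasket placed in $\Delta^\circ$.

With two states, identify $\theta$ with the probability of the first state. Propositions 1(a) and 4(a) then determine $\lambda$ completely.

**Corollary 3.** *Let $L=2$. The implicit prior is equivalent to Lebesgue measure on $K$ plus counting measure on the isolated points of $K$. If $\Theta\subset(0,1)$ is compact, some Bayesian drives out Maximum Likelihood at every parameter if and only if $\Theta$ has Lebesgue measure zero and no isolated points.*

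If $\Theta$ is the set of rationals in $(0,1)$, then $K=[0,1]$ and $\lambda(\Theta)=0$. This recovers Sandroni's example, apart from its two degenerate endpoints. In that example, Maximum Likelihood cannot distinguish $\Theta$ from its closure. On the Cantor set it uses the constraint fully and still loses. On a Cantor set of positive length it survives at almost every parameter.

## 7. Efficiency Does Not Imply Survival

Let $L=4$. Identify the affine hull of $\Delta$ isometrically with $\mathbb R\times\mathbb C$, with the uniform distribution at the origin. Let $I=[-0.1,0.1]$. Let $\mathcal G$ be the set of $C^1$ functions $g:I\to\mathbb C$ with $g(0)=0$ and $|g'|\le1$. It is complete in the $C^1$ metric. Each $g\in\mathcal G$ defines a one-parameter model
$$\Theta_g=\{(u,g(u)):u\in I\}\subset\Delta^\circ .$$
This model is identified, and its Fisher information is positive and continuous.

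**Proposition 5.** *(a) For every $g\in\mathcal G$ and every interior $u$, the Maximum Likelihood estimator of $u$ is asymptotically normal and attains the Cramér–Rao bound.*

*(b) For every $g$ in a dense $G_\delta$ subset of $\mathcal G$, the space $\Theta_g$ has no regular parameter.*

Proof: See Appendix.

**Corollary 4.** *For every $g$ in a dense $G_\delta$ subset of $\mathcal G$, there is a prior on $\Theta_g$ with the following property. In every equilibrium in which some agent holds this prior, a Maximum Likelihood agent is driven out $P^\theta$-a.s. for every $\theta\in\Theta_g$.*

Efficiency makes the squared gap between two efficient forecasts $o(1/t)$. Survival requires these gaps to be summable. A small ripple in the curve tilts the direction in which Maximum Likelihood projects the frequencies, and it does so long before the sample is large enough to resolve the ripple. A Bayesian averages over the ripple. With infinitely many ripples, the resulting losses can add up to infinity.

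## 8. Extensions

The characterization is proved for i.i.d. states. I expect it to extend to finite Markov chains, with transition frequencies in place of $f_t$, but I have not shown this. The speed at which wealth is lost also remains open.

Sandroni (2001) asks whether Bayesians survive in infinite dimensional models. Proposition 3(a), applied to the average of the rivals' beliefs, gives a partial answer. In any family covered by that proposition, some Bayesian survives at every parameter. His prior, however, depends on the rivals.

## 9. Conclusion

In finite-state i.i.d. economies, the market treats Maximum Likelihood as if it had a prior. That prior is area on the rectifiable sets where the estimator is summably affine. If it gives no mass to a σ-compact parameter space, some Bayesian eliminates the Maximum Likelihood agent whatever the true parameter is. Asymptotic efficiency does not prevent this.

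## 10. Appendix

### 10.1. Preliminary lemmas

Fix $\theta\in K^\circ$, and let the data have law $P^\theta$. Unless stated otherwise, $H$ carries the Fisher inner product $\langle x,y\rangle=\sum_a x_ay_a/\theta_a$. Let $B_R$ be the ball of radius $R$ around $0$, and let $Z$ be a standard Gaussian vector in $H$. The positive constants $c$ and $C$ may depend on $\theta$ and on the prior, and may change from line to line.

Let $\xi_t$ be the indicator vector of the state at period $t$, minus $\theta$. Let $S_t=\xi_1+\dots+\xi_t$. The vector $\xi_t$ has mean zero and identity covariance. If state $a$ occurs, then $p_a/\theta_a=1+\langle p-\theta,\xi_t\rangle$ for every $p\in\Delta$.

Put $K_r=(K-\theta)/r$ and $h_r(z)=\operatorname{dist}(z,K_r)^2/2$. Let $\pi(z)$ be a Borel choice of a nearest point of $K-\theta$. Then $\pi_r(z)=\pi(rz)/r$ is a nearest point of $K_r$, and $|\pi_r(z)|\le2|z|$. The function
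$$\Phi_r(z)=|z|^2/2-h_r(z)=\max_{y\in K_r}\left(\langle z,y\rangle-|y|^2/2\right)$$
is convex. Almost everywhere,
$$\nabla\Phi_r=\pi_r,\qquad\nabla h_r=z-\pi_r,\qquad|\nabla h_r|^2=2h_r. \tag{10.1}$$

Given a prior $\nu$, let $\nu_r$ be its image under $p\mapsto(p-\theta)/r$. Let $\beta_r(z)$ be the mean of the probability measure proportional to $e^{-|z-y|^2/2}\nu_r(dy)$. I will use the condition
$$\nu(\theta+B_r)\ge r^{d+1}\quad\text{for all small }r. \tag{10.2}$$
It holds for $\nu$-almost every $\theta$, by differentiation of Lebesgue measure with respect to $\nu$.

**Lemma 3.** *For small $r$, let $t=\lfloor r^{-2}\rfloor$. The data can be coupled with $Z$ so that:*

*(a) $S_t/\sqrt t-Z$ and $\sqrt t(m_t-\theta)-\pi_r(Z)$ are $O(r^c)$ in $L^4$;*

*(b) under (10.2), $\sqrt t(b_t-\theta)-\beta_r(Z)$ is $O(r^c)$ in $L^4$.*

*Moreover, (c) for each fixed $R$, $(m(\theta+rz)-\theta)/r-\pi_r(z)$ is $O(r^c)$ in $L^2(B_R)$. In particular, $\theta$ is regular if and only if $\pi$ is summably affine.*

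Proof: Let $\ell=\log(1/r)$. For bounded i.i.d. vectors, the quadratic Wasserstein distance in the central limit theorem is $O(t^{-1/2}\log t)$ (Zhai (2018)). Choose a coupling with $E|S_t/\sqrt t-Z|=O(r\ell)$.

Let $z=(f_t-\theta)/r$, and let $\tilde z$ be the same vector computed without the initial sample. Both differ from $S_t/\sqrt t$ by $O(r)$. Replacing the factor $\sqrt t$ by $1/r$ in (a) and (b) also costs $O(r)$.

The event that one of $|z|,|\tilde z|,|Z|$ exceeds $\ell$ has probability $O(r^q)$ for every $q$. All the variables are bounded by $C(|Z|+1/r)$, so this event can be ignored. Off this event the variables will be seen to be $O(\ell^2)$. It is therefore enough to prove the bounds in $L^1$.

The Kullback–Leibler divergence satisfies Pinsker's inequality $KL(f,p)\ge c|f-p|^2$. By Taylor's formula,
$$r^{-2}KL(\theta+rx,\theta+ry)=|x-y|^2/2+O(r\ell^6)\qquad\text{for }|x|,|y|\le\ell^2. \tag{10.3}$$
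The estimate $m_t$ minimizes $KL(f_t,\cdot)$ on $K$, and $\theta\in K$. So $y=(m_t-\theta)/r$ satisfies $|y|\le C\ell$. By (10.3),
$$|Z-y|^2/2\le h_r(Z)+\eta,\qquad\eta=C(r\ell^6+\ell|z-Z|).$$
Hence $\Phi_r(Z+v)\ge\Phi_r(Z)+\langle y,v\rangle-\eta$ for all $v$. The same inequality holds for $\pi_r(Z)$, with $\eta=0$. Adding the two inequalities in opposite directions gives
$$|\langle y-\pi_r(Z),v\rangle|\le\Phi_r(Z+v)+\Phi_r(Z-v)-2\Phi_r(Z)+\eta .$$
The second difference on the right is nonnegative. Its mean is $O(|v|^2)$: move the differences onto the Gaussian density and use $0\le\Phi_r(x)\le|x|^2/2$. Taking $|v|=r^{1/2}$ along each coordinate axis bounds $y-\pi_r(Z)$ by $O(r^{1/2}\ell^6)$ in $L^1$. This proves (a). The same argument with $\theta+rZ$ in place of $f_t$ proves (c).

For (b), the rescaled posterior has weight $\exp(-t\,KL(\theta+r\tilde z,\theta+ry))$ with respect to $\nu_r$. This weight and $e^{-|Z-y|^2/2}$ are both at least $e^{-C\ell^2}$ on $B_1$, which has mass at least $r^{d+1}$. Both are at most $e^{-c\ell^4}$ outside $B_{\ell^2}$. So restricting to $B_{\ell^2}$ changes each mean by $O(r)$. On that ball, the logarithms of the weights differ by $O(r\ell^6+\ell^2|\tilde z-Z|)$. The means differ by at most $C\ell^2$ times this amount. ■

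**Lemma 4.** *Let each $Y_t$ be a real function of $S_t$. For $s\le t$, the correlation of $Y_s$ and $Y_t$ is at most $\sqrt{s/t}$ in absolute value. Moreover,*
$$\operatorname{Var}\Big(\sum_{t\le N}Y_t\Big)\le4\sum_{t\le N}t\operatorname{Var}(Y_t).$$

Proof: The first claim is the inequality of Dembo, Kagan and Shepp (2001). To see it for vectors, take Hoeffding's orthogonal decomposition of the symmetric statistic $Y_t$. Conditioning on $s$ observations retains the fraction $\binom si/\binom ti\le s/t$ of the variance of the component of order $i\ge1$.

With $a_t^2=t\operatorname{Var}(Y_t)$, the covariance is therefore at most $a_sa_t/t$. The second claim follows from Hardy's inequality. ■

**Lemma 5.** *Let $g$ be summably affine, with $|g(z)|\le C|z|$ on a whole $n$-dimensional space. There are bounded linear maps $A_j$ and a square-summable sequence $\gamma_j$, with $\gamma_{j\pm1}\le2\gamma_j$, such that*
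$$\|A_j-A_{j+1}\|\le\gamma_j,\qquad\|g_r-A_j\|_{L^2(B_R)}\le\gamma_jR^{n+2} \tag{10.4}$$
*whenever $j\geq0$, $2^{-j-1}<r\le2^{-j}$ and $R\ge1$. If $g=\pi$, the $A_j$ can be taken to be orthogonal projections $\Pi_j$ of a common rank $k$.*

Proof: Let $a_j+A_jz$ be the least squares fit to $g_{2^{-j}}$ on $B_1$, and let $\alpha_j$ be its error. These fits are uniformly bounded. Since $g_{r/2}(z)=2g_r(z/2)$,
$$|a_{j+1}-2a_j|+\|A_{j+1}-A_j\|\le C(\alpha_j+\alpha_{j+1}).$$
So $a_j=\sum_{i\ge0}2^{-i-1}(2a_{j+i}-a_{j+i+1})$ is square-summable. There is thus a square-summable sequence $\delta_j$, with $\delta_0\ge1$, such that
$$\|g_{2^{-j}}-A_j\|_{L^2(B_1)}+\|A_j-A_{j+1}\|\le\delta_j. \tag{10.5}$$

Suppose $g=\pi$, and let $r=2^{-j}$. The matrix $A_j$ is proportional to $\int_{B_1}\nabla\Phi_r(z)z^\top dz$, which is symmetric by the divergence theorem. Let $M=\mathrm{Id}-A_j$. Then $\nabla h_r=Mz+O(\delta_j)$ in $L^2(B_1)$.

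Poincaré's inequality gives $2h_r=\langle Mz,z\rangle+\text{constant}+O(\delta_j)$. Equation (10.1) gives $2h_r=|Mz|^2+O(\delta_j)$. Hence $\|M-M^2\|\le C\delta_j$, and $A_j$ is within $C\delta_j$ of an orthogonal projection. Consecutive projections are eventually close, so their rank is eventually constant. After changing finitely many of them and enlarging $\delta_j$, (10.5) holds with projections of one rank.

In either case, let $\gamma_j=\sum_i2^{-|i-j|}\delta_i$. For $R=2^i$ with $i\le j$, rescale (10.5) from level $j-i$ to obtain
$$\|g_{2^{-j}}-A_j\|_{L^2(B_R)}\le CR^{1+n/2}(\delta_{j-i}+\dots+\delta_j)\le CR^{2+n/2}\gamma_j .$$
For $R>2^j$, the trivial bound $CR^{1+n/2}$ suffices, because $\gamma_j\ge2^{-j}$. Other values of $r$ and $R$ cost a constant factor, which is absorbed into $\gamma_j$. ■

### 10.2. The regular parameters

**Proof of proposition 1(a):** Suppose $K_{r_n}$ converges to $K'$. Along a subsequence, the corresponding projections of lemma 5 converge to a projection $\Pi$ of rank $k$. Then $\operatorname{dist}(z,K_{r_n})=|z-\pi_{r_n}(z)|$ converges locally in $L^2$ to $|z-\Pi z|$. So $K'$ is the range of $\Pi$.

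The least squares fits in definition 2, and their errors, are continuous in $\theta$. The number $k$ is the limit of the traces of their linear parts. So $R_k$ is Borel.

If $\theta$ is isolated, $m$ is constant near $\theta$, and $\theta\in R_0$. If $\theta$ is not isolated, some blow-up contains a unit vector, and $\theta\notin R_0$. ■

**Proof of proposition 1(b):** The statement is close to the parameterization theorem of David and Toro (2012). The proof also composes approximate projections, but runs from fine to coarse scales. Norms in this proof are Euclidean.

Let $r_j=2^{-j}$. Let $\bar m_j$ be the convolution of $m$ with a smooth even kernel supported in the ball of radius $r_j$. Take $\theta\in R_k$. By lemmas 3(c) and 5, after enlarging $\gamma_j$, we have for large $j$ and $|x-\theta|\le2r_j$
$$|\bar m_j(x)-\theta-\Pi_j(x-\theta)|\le\gamma_jr_j,\qquad\|D\bar m_j(x)-\Pi_j\|\le\gamma_j,\qquad\|D^2\bar m_j(x)\|\le\gamma_j/r_j. \tag{10.6}$$
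Here the $\Pi_j$ are idempotent of rank $k$, $\|\Pi_j-\Pi_{j+1}\|\le\gamma_j$ and $\gamma_{j+1}\le2\gamma_j$.

For a matrix $M$, let $\Gamma(M)$ be the orthogonal projection onto the span of its first $k$ left singular vectors. The nonzero singular values of an idempotent are at least one. So $\Gamma$ is smooth near the rank $k$ idempotents. The matrix $\Gamma_j=\Gamma(\Pi_j)$ is the orthogonal projection onto the range $V_j$ of $\Pi_j$.

Divide $R_k$ into countably many sets $X$. For each of them, fix $n$, $J$ and a small $\delta=\delta(n)$ such that $X$ has diameter at most $r_J$ and, for all $\theta\in X$:

- (10.6) holds and $\|\Pi_j\|\le n$ for $j\ge J$;
- $\sum_{j\ge J}\gamma_j^2\le\delta^2$;
- $\Gamma_J$ is within $\delta$ of a fixed rank $k$ orthogonal projection $\Gamma_*$.

Constants below depend only on $n$ and $d$. Define maps that do not depend on $\theta$ by
$$\psi_j(x)=\bar m_j(x)+\Gamma^x\,(x-\bar m_j(x)),\qquad\Gamma^x=\Gamma(D\bar m_j(x)).$$
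For $\theta\in X$ and $|x-\theta|\le2r_j$, (10.6) gives $\Gamma^x=\Gamma_j+O(\gamma_j)$ and
$$D\psi_j=\Gamma^x+(\mathrm{Id}-\Gamma^x)D\bar m_j+O\left(\gamma_j|x-\bar m_j(x)|/r_j\right).$$
The matrices $(\mathrm{Id}-\Gamma^x)\Gamma_j$ and $(\mathrm{Id}-\Gamma^x)D\bar m_j$ are $O(\gamma_j)$, and $\mathrm{Id}-\Gamma^x$ is symmetric and idempotent. Therefore
$$\psi_j(x)=\theta+\Gamma_j(x-\theta)+O(\gamma_jr_j),\qquad D\psi_j=\Gamma_j+O(\gamma_j), \tag{10.7}$$
$$\Gamma_j\,D\psi_j\,\Gamma_j=\Gamma_j+O\left(\gamma_j^2+\gamma_j|x-\bar m_j(x)|/r_j\right). \tag{10.8}$$

Fix a large $N$. Put $x_{N+1}=\theta$ and $x_j=\psi_j(x_{j+1})$ for $j=N,\dots,J$. By (10.7), $|x_j-\theta|\le C\delta r_j$. Define $x'_j$ in the same way from another point $\theta'\in X$, and let $v_j=x'_j-x_j$.

Choose $i$ with $r_{i+1}<|\theta-\theta'|\le r_i$, and suppose $N>i$. Then $|v_i|$ and $|v_{i+1}|$ are within a factor 2 of $|\theta-\theta'|$. For $j\le i$, the segment from $x_{j+1}$ to $x'_{j+1}$ lies within $2r_j$ of $\theta$. So (10.7), with the data of $\theta$, gives
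$$|(\mathrm{Id}-\Gamma_j)v_j|\le C\gamma_j|v_{j+1}|. \tag{10.9}$$

Let $J\le j<i$, and suppose $|v_{j+2}|\le4|v_{j+1}|$, which is true for $j=i-1$. Then (10.9) at level $j+1$ gives $|(\mathrm{Id}-\Gamma_j)v_{j+1}|\le C\gamma_j|v_{j+1}|$. By (10.7) at level $j+1$, the segment lies within $C\gamma_jr_j$ of $\theta+V_j$. So the error in (10.8) is $O(\gamma_j^2)$ along it. It follows that $\Gamma_jv_j=\Gamma_jv_{j+1}+O(\gamma_j^2|v_{j+1}|)$. By Pythagoras' theorem,
$$|v_j|\ge(1-C\gamma_j^2)|v_{j+1}|.$$
For small $\delta$ this continues the induction and gives $|v_J|\ge|\theta-\theta'|/4$. By (10.9), $|\Gamma_*v_J|\ge|\theta-\theta'|/8$.

Fix an origin in the affine hull of $\Delta$. The maps $\theta\mapsto\Gamma_*x_J$ are uniformly bounded, so they have a pointwise cluster point $F$ as $N\to\infty$. It satisfies $|F(\theta)-F(\theta')|\ge|\theta-\theta'|/8$. Its inverse is a Lipschitz map from a bounded subset of a $k$-dimensional space onto $X$. ■

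### 10.3. Survival and the implicit prior

The next lemma shows that survival forces regularity. A related exact rigidity theorem, for penalized estimators that equal Gaussian posterior means at several noise levels, is in Liu (2026).

**Lemma 6.** *Suppose (10.2) holds and (3.1) has positive $P^\theta$-probability. Then $\theta$ is regular.*

Proof: *Step 1: from paths to expectations.* Let $Y_t=\min(|m_t-b_t|^2,1/t)$. By lemma 4, the variance of $\sum_{t\le N}Y_t$ is at most four times its mean. If the means were unbounded, Chebyshev's inequality would give $\sum Y_t=\infty$ almost surely. So $\sum EY_t<\infty$. By lemma 3,
$$\int_0^{1}E\min\left(1,|\pi_r(Z)-\beta_r(Z)|^2\right)\frac{dr}r<\infty. \tag{10.10}$$

*Step 2: removing the truncation.* I claim that $\beta_r$ is bounded on $B_2$, uniformly in small $r$.

Let $R=5\sqrt d$. Call $r$ good if every ball of radius $1/2$ centered in $B_{R+1}$ contains a point where $|\pi_r-\beta_r|<1$. The integrand in (10.10) is bounded below at all other $r$. So every interval $[r,2r]$ with $r$ small contains a good value.

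Let $r$ be good. Let $\mu$ be the probability measure proportional to $e^{-|y|^2/2}\nu_r(dy)$. Then $\beta_r$ is the gradient of the convex function $\Lambda(z)=\log\int e^{\langle z,y\rangle}d\mu$.

Take $z\in B_R$ with $\beta_r(z)\ne0$. Choose $x$ within $1/2$ of $z+\beta_r(z)/|\beta_r(z)|$ such that $|\beta_r(x)|\le C$. Monotonicity of the gradient gives
$$|\beta_r(z)|/2\le\langle\beta_r(z),x-z\rangle\le\langle\beta_r(x),x-z\rangle\le C.$$
Since $\Lambda(0)=0$, it follows that $\Lambda\le C$ on $B_R$. Hence $\int e^{5|y|}d\mu\le C$.

For $1\le\tau\le4$, the vector $\beta_{r/\sqrt\tau}(z)/\sqrt\tau$ is the mean of $\mu$ reweighted by $\exp(\sqrt\tau\langle z,y\rangle-(\tau-1)|y|^2/2)$. For $|z|\le2$, the numerator of this mean is at most $\int|y|e^{4|y|}d\mu$. The denominator is bounded below by Jensen's inequality. This proves the claim.

Consequently, $\epsilon(r)=\|\pi_r-\beta_r\|_{L^2(B_2)}$ is square-integrable against $dr/r$ near zero. So is $\bar\epsilon(r)=\left(\int_1^2\epsilon(r/\sqrt\tau)^2d\tau\right)^{1/2}$.

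*Step 3: harmonic approximation.* Fix a small $r$. For $1\le\tau\le2$, let
$$w(\tau,z)=-\log\int e^{-\tau|z-y|^2/2}\nu_r(dy).$$
Write $\nabla^2$ for the Laplacian in $z$. Differentiation gives
$$\nabla^2w=|\nabla w|^2-2\tau^2\partial_\tau w+\tau d .$$
Let $v=w-\tau h_r-a(\tau)$, where $a(\tau)$ makes the mean of $v(\tau,\cdot)$ on $B_1$ zero. Then
$$\nabla v(\tau,z)=\sqrt\tau\,(\pi_{r/\sqrt\tau}-\beta_{r/\sqrt\tau})(\sqrt\tau z).$$
By Poincaré's inequality, $v$ and $\nabla v$ are $O(\bar\epsilon(r))$ in $L^2([1,2]\times B_1)$. Since $|\nabla h_r|^2=2h_r$,
$$\nabla^2w=\langle\nabla v,\nabla w+\tau\nabla h_r\rangle-2\tau^2\partial_\tau v+\left(\tau d-2\tau^2a'(\tau)\right). \tag{10.11}$$
By step 2, $\nabla w$ is bounded on $B_1$.

Fix a smooth $\chi$, compactly supported in $(1,2)$, with $\int\tau\chi\,d\tau=1$. Let $W=\int\chi w\,d\tau$. Multiply (10.11) by $\chi$ and integrate by parts in $\tau$. This gives $\nabla^2W=\text{constant}+q$, where $q$ is $O(\bar\epsilon(r))$ in $L^2(B_1)$. The difference $\nabla W-\nabla h_r$ is also $O(\bar\epsilon(r))$ in $L^2(B_1)$.

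Solve $\nabla^2W_0=q$ in $B_1$ with zero boundary values. Then $\|\nabla W_0\|_{L^2(B_1)}\le C\bar\epsilon(r)$. The vector field $U=z-\nabla(W-W_0)$ is harmonic, and
$$\|\pi_r-U\|_{L^2(B_1)}\le C\bar\epsilon(r).$$

*Step 4: Campanato's iteration.* Let $A$ be the best affine fit to $\pi_r$ on $B_1$, with error $\alpha(r)$. The field $U-A$ is harmonic, with norm at most $\alpha(r)+C\bar\epsilon(r)$. Its second derivatives on $B_{1/2}$ are bounded by a constant times this norm. Taylor's formula on $B_\rho$, $\rho\le1/2$, and rescaling give
$$\alpha(\rho r)\le C\rho\,\alpha(r)+C\rho^{-1-d/2}\bar\epsilon(r).$$
Fix $\rho$ with $C\rho\le1/2$. Then $\alpha(\rho r)^2\le\alpha(r)^2/2+C\bar\epsilon(r)^2$. Integrate against $dr/r$ over $[r_1,r_0]$ and let $r_1\to0$. Since $\alpha$ is bounded, $\int_0^{r_0}\alpha^2\,dr/r<\infty$. By lemma 3(c), $\theta$ is regular. ■

**Lemma 7.** *Let $\theta\in R_k$. Then $t^{k/2}\,dP^{ML}_t/dP^\theta_t$ is bounded in $P^\theta$-probability. If $dP^{ML}_t/dP^\nu_t$ has a positive limit with positive $P^\theta$-probability, then*
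$$\limsup_{r\to0}r^{-k}\nu(\theta+B_r)<\infty. \tag{10.12}$$

Proof: Let $u_t=m_t-\theta$. By lemma 3, $E|u_t|^4=O(t^{-2})$. Apply $\log(1+y)\le y-y^2/2+y^3/3$ to $y=\langle u_t,\xi_{t+1}\rangle$. The cubic terms are summable in $L^1$. The differences $\langle u_t,\xi_{t+1}\rangle^2-|u_t|^2$ sum to an $L^2$-bounded martingale. So
$$\log\frac{dP^{ML}_N}{dP^\theta_N}\le\sum_{1\le t<N}\left(\langle u_t,\xi_{t+1}\rangle-|u_t|^2/2\right)+O_P(1).$$

For $4^j\le t<4^{j+1}$, let $x_t=\Pi_jS_t/t$ and $y_t=u_t-x_t$. Lemmas 3 and 5 give
$$\sum_tE\left[|y_t|^2\left(1+|S_t|^2/t\right)\right]<\infty. \tag{10.13}$$
The summand above equals
$$\left(\langle x_t,\xi_{t+1}\rangle-|x_t|^2/2\right)+\left(\langle y_t,\xi_{t+1}\rangle-|y_t|^2/2\right)-\langle x_t,y_t\rangle .$$
By (10.13), the middle terms sum to $O_P(1)$.

For the first terms, use the identity
$$\frac t{t+1}\left(\langle x_t,\xi_{t+1}\rangle-\frac{|x_t|^2}2\right)=\frac{|\Pi_jS_{t+1}|^2}{2(t+1)}-\frac{|\Pi_jS_t|^2}{2t}-\frac{|\Pi_j\xi_{t+1}|^2}{2(t+1)}.$$
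Dropping the factor $t/(t+1)$ causes an error that is summable in $L^1$. The last terms on the right sum to $-(k/2)\log N+O_P(1)$.

The other terms on the right telescope. They leave end terms that are $O_P(1)$ and, at each $t=4^j$, the term $\langle(\Pi_{j-1}-\Pi_j)S_t,S_t\rangle/(2t)$. These have mean zero because the ranks agree. Their standard deviations are $O(\gamma_j)$, and their correlations decay geometrically by lemma 4. So their sum has bounded variance.

It remains to bound $\sum\langle x_t,y_t\rangle$ from below. Its variance is bounded, by lemma 4 and (10.13). For $2^{-j-1}<r\le2^{-j}$, write $\Pi=\Pi_j$, $\Pi^\perp=\mathrm{Id}-\Pi$ and $e_r=\pi_r(Z)-\Pi Z$. By lemma 3, the mean of the sum is
$$2\int_{N^{-1/2}}^1E\langle e_r,\Pi Z\rangle\frac{dr}r+O(1).$$

Let $F(r)=Eh_r(Z)=r^{-2}Eh_1(rZ)$, which lies in $[0,d/2]$. By (10.1),
$$rF'(r)=E\langle Z-\pi_r(Z),\pi_r(Z)\rangle=E\langle\pi_r(Z),\Pi^\perp Z\rangle-E\langle e_r,\Pi Z\rangle-E|e_r|^2 .$$
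(Zadik (2026) uses a similar differentiation to relate the risk of Maximum Likelihood to Gaussian width.) The first term on the right is nonnegative. To see this, apply the monotonicity of $\pi_r$ to $Z$ and its reflection $\Pi Z-\Pi^\perp Z$, which have the same law.

So $E\langle e_r,\Pi Z\rangle\ge-rF'(r)-C\gamma_j^2$, and the integral is bounded below. This proves the first claim.

For $|p-\theta|\le t^{-1/2}$ and large $t$, we have $\log(dP^p_t/dP^\theta_t)\ge-|S_t|/\sqrt t-C$. Integrating over such $p$ gives
$$t^{k/2}\nu(\theta+B_{1/\sqrt t})\le\left(t^{k/2}\frac{dP^{ML}_t}{dP^\theta_t}\right)\frac{dP^\nu_t}{dP^{ML}_t}\,e^{C+|S_t|/\sqrt t}.$$
With probability bounded away from zero, the right side is below a constant that does not depend on $t$. The left side is not random. This proves (10.12). ■

**Lemma 8.** *Let $k\ge1$. Let $G$ be a bi-Lipschitz $C^1$ embedding of $\mathbb R^k$ in the affine hull of $\Delta$. Let $U$ be an open ball whose closure $G$ maps into $\Delta^\circ$. Let the prior $\sigma$ be the image of the uniform distribution on $U$. Then, for $\sigma$-almost every $\theta\in R_k$, the forecasts $b_t$ of $P^\sigma$ satisfy $\sum_tE|m_t-b_t|^2<\infty$.*

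Proof: By the theorem of Dorronsoro (1985), the Lipschitz map $g(u)=G(u_0+u)-G(u_0)$ is summably affine for almost every $u_0$. Take such a point $u_0\in U$ that is also a Lebesgue density point of $G^{-1}(K)$, with $\theta=G(u_0)\in R_k$. Condition (10.2) holds for $\sigma$.

Lemma 5 gives $(\Pi_j,\gamma_j)$ for $\pi$ and $(A_j,\omega_j)$ for $g$. The maps $A_j$ converge to the injective map $DG(u_0)$. Let $2^{-j-1}<r\le2^{-j}$ be small, and let $\ell=\log(1/r)$. Let $\Pi'$ be the orthogonal projection onto the range of $A_j$, and let $\zeta=g_r-A_j$. By differentiability, $|\zeta(u)|=o(1)|u|$ uniformly on $|u|\le\ell^2$.

*Step 1: $\beta_r$ is close to $\Pi'$.* Let $|z|\le\ell$. The vector $\beta_r(z)$ is the mean of $g_r(u)$ under the weight $e^{-|z-g_r(u)|^2/2}$ on $(U-u_0)/r$. Since $|g_r(u)|\ge c|u|$, restricting to $|u|\le\ell^2$ changes it by $O(r)$.

Put $y=A_ju-\Pi'z$, so that $|u|\le C(|z|+|y|)$. With integrals over $|u|\le\ell^2$,
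$$\beta_r(z)-\Pi'z=\frac{\int(y+\zeta)\,e^{X-|y|^2/2}du}{\int e^{X-|y|^2/2}du}+O(r),\qquad X=\langle z-A_ju,\zeta\rangle-|\zeta|^2/2 .$$
For small $r$,
$$|X|\le C|\zeta|(|z|+|y|)\le(|z|^2+|y|^2)/20 .$$
So the denominator is at least $ce^{-|z|^2/20}$. In the numerator, $\int ye^{-|y|^2/2}du=O(e^{-c\ell^4})$ by symmetry. Using $|e^X-1|\le|X|e^{|X|}$,
$$|\beta_r(z)-\Pi'z|\le C(1+|z|)^2e^{|z|^2/10}\int|\zeta|\,e^{-|y|^2/4}du+O(r).$$
By (10.4), the last integral is at most $C\omega_j(1+|z|)^C$. The event $|Z|>\ell$ is negligible, since $|\beta_r|\le C/r$. Hence
$$E|\beta_r(Z)-\Pi'Z|^2\le C(\omega_j^2+r^2).$$

*Step 2: $\Pi'$ is close to $\Pi_j$.* Write $z\in B_1$ as $A_ju+(z-\Pi'z)$. Outside a set of $z$ of measure $o(1)$, the point $g_r(u)$ belongs to $K_r$. For such $z$,
$$|z-\Pi_jz|-|\pi_r(z)-\Pi_jz|\le\operatorname{dist}(z,K_r)\le|z-\Pi'z|+|\zeta(u)|.$$
With $M=\Pi'-\Pi_j$, this yields
$$\langle Mz,z\rangle\le2\left(|\zeta(u)|+|\pi_r(z)-\Pi_jz|\right).$$
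The matrix $M$ is symmetric with trace zero, so it has an eigenvalue of at least $\|M\|/d$. Thus $\langle Mz,z\rangle\ge c\|M\|$ on a subset of $B_1$ of measure at least $c$. Integrating over that subset, less the exceptional set, gives $\|M\|\le C(\omega_j+\gamma_j)$.

The two steps and (10.4) give $E|\pi_r(Z)-\beta_r(Z)|^2\le C(\gamma_j^2+\omega_j^2+r^2)$. Lemma 3 completes the proof. ■

**Proof of proposition 2:** (a) Let $P^{ML}(A)=0$. It suffices to show that $P^\theta(A)=0$ for $\lambda$-almost every $\theta$.

If $\theta\in R_0$, then $m_t=\theta$ eventually, $P^\theta$-a.s. By lemma 2, $P^\theta(A)=0$.

Let $k\ge1$. By proposition 1(b), $R_k$ is covered, up to an $\mathcal H^k$-null set, by countably many $C^1$ submanifolds (Mattila (1995), theorem 15.21). So it is covered in the same sense by countably many sets $G(U)$ as in lemma 8. On each of them, $\sigma$ is equivalent to $\mathcal H^k$.

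Let $\Omega$ be the event that $dP^{ML}_t/dP^\sigma_t$ has a positive limit. By lemmas 8 and 2, $P^\theta(\Omega)=1$ for $\sigma$-almost every $\theta\in R_k$. By lemma 2, $P^\sigma(A\cap\Omega)=0$. So $P^\theta(A)=0$ for $\sigma$-almost every $\theta\in R_k$.

For the last claim in (a), let $A$ be the event that the nonnegative $P^{ML}$-martingale $dQ_t/dP^{ML}_t$ has no finite limit.

(b) Let $\nu\perp\lambda$. Let $X$ be the set of $\theta$ at which $dP^{ML}_t/dP^\nu_t$ has a positive limit with positive $P^\theta$-probability. By lemmas 2 and 6, $\nu$-almost every $\theta\in X$ belongs to some $R_k$. By lemma 7, it then satisfies (10.12).

On the set where its upper $k$-density is finite, a measure is absolutely continuous with respect to $\mathcal H^k$ (Mattila (1995), theorem 6.9). So the restriction of $\nu$ to $X$ is absolutely continuous with respect to $\lambda$. Hence $\nu(X)=0$ and $P^\nu\perp P^{ML}$.

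For an arbitrary prior, apply this to $\nu_s$ after normalization, and use $\nu\ge\nu_s$. ■

### 10.4. The remaining propositions

**Proof of proposition 3:** It is enough to treat a compact index set, because the priors obtained for countably many compact pieces can be mixed. For a prior $\mu$, write $E^\mu$ for expectation under $P^\mu$, and let
$$\rho_n(\mu)=E^{\mu}\left[(dQ_n/dP^\mu_n)^{1/2}\right],\qquad\rho_n=\max_\mu\rho_n(\mu).$$
For $N\ge n$, define
$$V(\nu,\mu)=E^\mu\Big[\max_{n\le t\le N}(dQ_t/dP^\nu_t)^{1/2}\Big].$$
This function is weakly continuous, convex in $\nu$ and affine in $\mu$.

A nonnegative martingale that starts at $a$ exceeds $y^2$ with probability at most $a/y^2$. So the square root of its maximum has mean at most $2\sqrt a$. Therefore $V(\mu,\mu)\le2\rho_n$ for every $\mu$. By the minimax theorem of Sion (1958), some $\nu$ satisfies $V(\nu,\mu)\le2\rho_n$ for all $\mu$.

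The sets of such $\nu$ are compact and decrease with $N$. So there is a prior $\nu_n$ such that
$$E^\theta\Big[\sup_{t\ge n}(dQ_t/dP^{\nu_n}_t)^{1/2}\Big]\le2\rho_n\qquad\text{for every }\theta .$$
The case $n=0$ proves (a).

Under the hypothesis of (b), the continuous functions $\rho_n(\mu)$ decrease to zero. By Dini's theorem, $\rho_n\to0$. Choose $n_i$ with $\rho_{n_i}\le2^{-i}$, and let $\nu=\sum_{i\ge1}2^{-i}\nu_{n_i}$. For all $i$ and $\theta$,
$$E^\theta\Big[\limsup_t(dQ_t/dP^\nu_t)^{1/2}\Big]\le2^{1-i/2}.$$
Letting $i\to\infty$ proves (b). ■

**Proof of proposition 4:** (a) This is the Marcinkiewicz integral. Let $\delta(x)$ be the Euclidean distance from $x$ to $K$. By Fubini's theorem,
$$\int_K\int_0^1\int_{|z|\le1}\frac{\delta(\theta+rz)^2}{r^3}\,dz\,dr\,d\theta\le C\int_{0<\delta\le1}\delta(x)^2\int_{\delta(x)}^\infty\frac{dr}{r^3}\,dx<\infty .$$
Since $|\pi_r(z)-z|\le C\delta(\theta+rz)/r$, the map $\pi$ is summably affine for almost every $\theta$, with the identity as approximation. So $\theta\in R_d$.

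(b) Let $\Pi$ be the orthogonal projection onto the tangent space at $\theta$. For $z\in B_1$, the point $y=\pi_r(z)$ satisfies $|y-\Pi y|=O(r^\varepsilon)$. The vector $z-y$ is orthogonal to the tangent space at $y$, so $|\Pi(z-y)|=O(r^\varepsilon)$. Hence $|\pi_r(z)-\Pi z|=O(r^\varepsilon)$.

(c) The number of balls of radius $\eta$ needed to cover $K_r\cap B_1$ is comparable to $\eta^{-s}$, uniformly in small $r$. This property passes to blow-ups. So no blow-up is a subspace, and proposition 1(a) rules out regular parameters. ■

**Proof of proposition 5:** (a) The sets $K_r$ converge to the tangent line. So $\pi_r(Z)\to\Pi Z$, where $\Pi$ is the orthogonal projection onto that line. By lemma 3, $\sqrt t(m_t-\theta)$ converges to $\Pi Z$ in law and in second moments. The estimator of $u$ thus has limiting variance $|\theta'(u)|^{-2}$, the inverse of the Fisher information.

(b) The Fisher norms on all the curves are uniformly equivalent to the Euclidean norm, so $c$ and $C$ are absolute constants in this proof. For $\theta=(u_0,g(u_0))$, let
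$$e(g,u_0,r)=\min_\Pi\|\pi_r-\Pi\|^2_{L^2(B_1)},\qquad J(g,u_0)=\int_0^1e(g,u_0,r)\frac{dr}r,$$
where $\Pi$ ranges over orthogonal projections of rank one.

The endpoints are not regular, since their blow-ups are half-lines. An interior regular point has $k=1$, and then $J<\infty$ by lemma 5.

Nearest points are unique almost everywhere. So, by dominated convergence, $e$ is continuous in $(g,u_0)$ under uniform convergence of $g$, and $J$ is lower semicontinuous. Let the compact intervals $I_n$ exhaust the interior of $I$. Then
$$\mathcal G_n=\{g\in\mathcal G:J(g,u_0)>n\text{ for all }u_0\in I_n\}$$
is open. By Baire's theorem, it suffices to show that each $\mathcal G_n$ is dense.

*Step 1: a lower bound.* Suppose $g$ is smooth, $|g''|\le\kappa$, and $r\le c\min(1/\kappa,\operatorname{dist}(u_0,\partial I))$. I claim that
$$e(g,u_0,r)\ge c\min_{v\in\mathbb C}\frac1r\int_{|u-u_0|\le cr}|g'(u)-v|^2du. \tag{10.14}$$
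Parameterize $K_r$ by $y(u)=\left(u,(g(u_0+ru)-g(u_0))/r\right)$. If $w\perp y'(u)$ and $|w|\le1/2$, then
$$|y(u)+w-y(u')|^2\ge|w|^2+(1-C\kappa r)|u-u'|^2 .$$
So $z=y(u)+w$ has the unique nearest point $y(u)$. For $|u|\le c$, these points $z$ lie in $B_1$, and the Jacobian of $(u,w)\mapsto z$ is bounded below.

Now $|\pi_r(z)-\Pi z|\ge|\Pi w|$. The integral of $|\Pi w|^2$ over $w$ is a constant times $\sin^2\phi(u)$, where $\phi(u)$ is the angle between $y'(u)$ and the range of $\Pi$. Finally, $|y'(u)-y'(u')|\le C(\sin\phi(u)+\sin\phi(u'))$. Averaging over $u$ and $u'$ proves (10.14).

*Step 2: adding ripples.* Take a small $\eta<1/4$ and a smooth $\hat g\in\mathcal G$ with $|\hat g'|\le1-2\eta$. As $\eta\to0$, such functions approximate every element of $\mathcal G$. Let $a>0$ be small and let $N=\lfloor a^{-2}\rfloor$. For frequencies $n_1<\dots<n_N$, define the complex Riesz products
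$$v_l(u)=\eta\prod_{j=1}^l\left(1+\mathrm ia\sin(n_ju)\right),\qquad g_l(u)=\hat g(u)+\int_0^uv_l,\qquad0\le l\le N.$$
Then $\eta\le|v_l|\le\eta(1+a^2)^{N/2}\le2\eta$. So each $g_l$ belongs to $\mathcal G$ and is within $O(\eta)$ of $\hat g$.

Fix the earlier frequencies and let $n_l$ be large. We have
$$g_l'=g_{l-1}'+\mathrm ia\,v_{l-1}\sin(n_lu),\qquad|g_l''|\le an_l .$$
Consider $u_0\in I_n$ and $C/n_l\le r\le c/(an_l)$. The interval in (10.14) contains a full period of $\sin(n_lu)$. On it, $g'_{l-1}$ and $v_{l-1}$ are constant up to an error that vanishes as $n_l\to\infty$. So $e(g_l,u_0,r)\ge c\eta^2a^2$. For small $a$,
$$\int_{C/n_l}^{c/(an_l)}e(g_l,u_0,r)\frac{dr}r\ge c\eta^2a^2\log(1/a)\qquad\text{for all }u_0\in I_n. \tag{10.15}$$

As $n_l\to\infty$, $g_l$ converges uniformly to $g_{l-1}$. So the frequencies can be chosen one after another so that the ranges in (10.15) are disjoint, and each bound holds for $g_N$ with half the constant. Then $J(g_N,u_0)\ge c\eta^2\log(1/a)$ on $I_n$. This exceeds $n$ when $a$ is small enough. ■

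## References

[1] Azzam, J. and X. Tolsa (2015) "Characterization of n-Rectifiability in Terms of Jones' Square Function: Part II," *Geometric and Functional Analysis*, 25, 1371-1412.

[2] Blume, L. and D. Easley (2006) "If You're So Smart, Why Aren't You Rich? Belief Selection in Complete and Incomplete Markets," *Econometrica*, 74, 929-966.

[3] David, G. and T. Toro (2012) "Reifenberg Parameterizations for Sets with Holes," *Memoirs of the American Mathematical Society*, 215, no. 1012.

[4] Dawid, A. P. (1984) "Statistical Theory: The Prequential Approach," *Journal of the Royal Statistical Society, Series A*, 147, 278-292.

[5] Dembo, A., A. Kagan and L. Shepp (2001) "Remarks on the Maximum Correlation Coefficient," *Bernoulli*, 7, 343-350.

[6] Dorronsoro, J. (1985) "A Characterization of Potential Spaces," *Proceedings of the American Mathematical Society*, 95, 21-31.

[7] Easley, D., Y. Kolumbus and É. Tardos (2025) "Markets with Heterogeneous Agents: Dynamics and Survival of Bayesian vs. No-Regret Learners," arXiv:2502.08597.

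[8] Grünwald, P. and S. de Rooij (2005) "Asymptotic Log-loss of Prequential Maximum Likelihood Codes," arXiv:cs/0502004.

[9] Jones, P. (1990) "Rectifiable Sets and the Traveling Salesman Problem," *Inventiones Mathematicae*, 102, 1-15.

[10] Kabanov, Y., R. Liptser and A. Shiryaev (1977) "On the Question of Absolute Continuity and Singularity of Probability Measures," *Mathematics of the USSR-Sbornik*, 33, 203-221.

[11] Li, J. Q. (1999) *Estimation of Mixture Models*, Ph.D. thesis, Yale University.

[12] Liu, K. (2026) "Can One Regularizer Reproduce Posterior Means at Two Noise Levels?" arXiv:2609.13926.

[13] Mattila, P. (1995) *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press.

[14] Ryabko, D. (2018) "Finite-Time Optimality of Bayesian Predictors," arXiv:1812.08292.

[15] Sandroni, A. (2000) "Do Markets Favor Agents Able to Make Accurate Predictions?" *Econometrica*, 68, 1303-1341.

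[16] Sandroni, A. (2001) "Markets Favor Bayesian Estimators over Maximum Likelihood Estimators," mimeo, University of Rochester and Northwestern University.

[17] Sion, M. (1958) "On General Minimax Theorems," *Pacific Journal of Mathematics*, 8, 171-176.

[18] Skouras, K. and A. P. Dawid (1999) "On Efficient Probability Forecasting Systems," *Biometrika*, 86, 765-784.

[19] Zadik, I. (2026) "A Bayesian Proof and Interpretation of Talagrand's Majorizing Measure Theorem," arXiv:2605.30321.

[20] Zhai, A. (2018) "A High-Dimensional CLT in $W_2$ Distance with Near Optimal Convergence Rate," *Probability Theory and Related Fields*, 170, 821-845.
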